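\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\nul}{\varnothing}

\title{The Oracle Complexity of Composite Sampling without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a density $\pi\propto e^{-f-g}$ on $\R^d$ that satisfies a log-Sobolev inequality with constant $\lambda$. The function $f$ is $L$-smooth. The function $g$ is $M$-Lipschitz, need not be convex, and is accessed through the proximal sampling oracle of Mou, Flammarion, Wainwright and Bartlett. We prove that the optimal number of oracle calls is
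\[
\lambda^{-1}\min\bigl\{M^2,\ (LM\sqrt d)^{2/3},\ Ld\bigr\}
\]
up to logarithmic factors, whenever $M^2\ge L$ and both $d$ and $L/\lambda$ exceed a logarithmic threshold. The optimal dimension dependence is therefore $d^{2/3}$ for $\sqrt d$-Lipschitz regularizers, where the best known bound was linear, and it is $d$ for unrestricted regularizers. The lower bound applies to all randomized adaptive algorithms. It holds from a warm start, for a known strongly convex $f$, and even if the oracle also returns log-partition functions and scores at every noise level to inverse polynomial accuracy.
\end{abstract}

\section{Introduction}

A Bayesian posterior is the product of a likelihood and a prior, and the two factors often call for different computational tools. The log-likelihood is typically smooth. The prior may be sharply peaked or irregular, but one can often sample from it after multiplying by an isotropic Gaussian. For separable priors this is a collection of one-dimensional problems. For a prior represented by a diffusion model, it is the denoising task that the model performs.

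This paper concerns the resulting composite problem, which is to sample from
\begin{equation}\label{eq:target}
\pi(x)\propto\exp(-f(x)-g(x)),\qquad x\in\R^d,
\end{equation}
given gradients of $f$ and a \emph{proximal sampling oracle} for $g$. Mou, Flammarion, Wainwright and Bartlett~\cite{MFWB} introduced this oracle. They obtained a mixing time of $\widetilde O(d)$ when $\pi$ satisfies a log-Sobolev inequality, $f$ is smooth and dissipative, and $g$ is convex and $O(\sqrt d)$-Lipschitz.

The motivation comes from optimization. There, a proximity oracle makes the irregularity of $g$ irrelevant: the proximal gradient method can use a step size of order $1/L$ in every dimension, whether or not $g$ is convex~\cite{ABS}. To what extent does the sampling oracle do the same? Smooth targets with a log-Sobolev inequality can now be sampled with subpolynomial dimension dependence~\cite{OpenAI,Guo}. The known composite guarantees are polynomial in $d$, and the best of them require a convex $g$. This excludes spike-and-slab priors, heavy-tailed priors and most learned priors.

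We answer the question for general $g$. If $f$ is $L$-smooth, $g$ is $M$-Lipschitz and $\pi$ has log-Sobolev constant $\lambda$, the oracle complexity is $\widetilde\Theta(\Gamma/\lambda)$, where
\begin{equation}\label{eq:Gamma}
\Gamma:=\min\bigl\{M^2,(LM\sqrt d)^{2/3},Ld\bigr\}
=\begin{cases}
M^2 & \text{if } L\le M^2< L\sqrt d\quad\text{(regime I)},\\
(LM\sqrt d)^{2/3} & \text{if } L\sqrt d\le M^2\le Ld^2\quad\text{(regime II)},\\
Ld & \text{if } Ld^2<M^2\le\infty\quad\text{(regime III)}.
\end{cases}
\end{equation}
In the setting of~\cite{MFWB}, convexity and dissipativity can thus be dropped while the rate improves from $d$ to $d^{2/3}$, and no algorithm does better. With no condition on $g$, linear dependence on $d$ is optimal. In particular, the $\sqrt d$ rate known for convex $g$~\cite{LC} cannot be extended to general regularizers.

\subsection{Related work}

\paragraph{Composite sampling:}
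Lee, Shen and Tian~\cite{LST} called the sample-only version of the oracle a restricted Gaussian oracle and introduced the proximal sampler. Chen et al.~\cite{CCSW} analyzed that chain under a log-Sobolev inequality. For convex $g$, Liu and Chewi~\cite{LC} obtain $\widetilde O(L\sqrt d/\lambda)$ calls with no Lipschitz condition. Using values of a Lipschitz potential, Gopi, Lee and Liu~\cite{GLL} obtain $\widetilde O(M^2/\lambda)$ in the convex case. Fan, Yuan and Chen~\cite{FYC} obtain $\widetilde O((L\sqrt d+M^2)/\lambda)$ without convexity, which is linear in $d$ at $M\asymp\sqrt d$.

Our upper bound in regime I is essentially that of~\cite{GLL,FYC}, and our rejection step is modeled on~\cite{FYC}. The upper bound in regime III is a short averaging argument. The main contributions are the upper bound in regime II and the lower bound in all three regimes.

\paragraph{Non-convex priors:}
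Plug-and-play methods~\cite{XC,Wu} alternate between a likelihood step and a denoising step, and the latter is a call to the same oracle. At a fixed step size they are biased. Gupta et al.~\cite{Gupta} show that posterior sampling with diffusion priors is cryptographically hard when no isoperimetry is assumed. Their construction stores information in fine periodic structure that Gaussian smoothing erases, a device we also use.

\paragraph{Lower bounds:}
For smooth potentials and gradient queries, Zhou and Suzuki~\cite{ZS} prove an $\Omega(L/\lambda)$ bound under a log-Sobolev inequality, by hiding a constant fraction of the mass in a small set. We also hide mass in a small set. The additional difficulty is that a proximal sampling oracle is not local, so that one call with a large step size would ordinarily find the set. Xun and Price~\cite{XP} prove a $\widetilde\Omega(\sqrt d)$ bound for unconditional sampling from scores that are accurate only on average. Our oracle is accurate uniformly and also returns exact samples.

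\paragraph{Basic definitions and notation:}
We write $\gamma_h$ for the density of $\mathcal N(0,hI)$ in any dimension, and $\norm\cdot$ for the Euclidean or operator norm. We abbreviate total variation by TV. For $F\ge0$, $\Ent_\mu(F)=\E_\mu[F\log F]-\E_\mu F\log\E_\mu F$. A law $\mu$ satisfies LSI$(\lambda)$ if $\Ent_\mu(F^2)\le\frac2\lambda\E_\mu\norm{\nabla F}^2$ for all smooth $F$. It is $W$-\emph{warm} if $\mu\le W\pi$. We set $\kappa=L/\lambda$. The letter $C$ denotes a universal constant that may change from line to line.

\section{Oracle model and algorithm}

\subsection{Proximal sampling oracle}

For $h>0$ and $u\in\R^d$, let
\[
Z_h(u)=(e^{-g}*\gamma_h)(u),\qquad Q_{h,u}(x)=e^{-g(x)}\gamma_h(x-u)/Z_h(u).
\]
For $h=0$, let $Z_0=e^{-g}$ and let $Q_{0,u}$ be the point mass at $u$.

\begin{definition}\label{def:oracle}
Given $(h,u)$ with $0<Z_h(u)<\infty$, a $\delta$-accurate proximal sampling oracle returns
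\begin{enumerate}
\item[(a)] a fresh, exact sample from $Q_{h,u}$;
\item[(b)] the value $\log Z_h(u)$, with error at most $\delta$;
\item[(c)] the score $\nabla\log Z_h(u)$ where it exists, with error at most $\delta\sqrt\lambda$ in norm.
\end{enumerate}
An algorithm is required to work with every $\delta$-accurate oracle.
\end{definition}

Items (a) and (b) form the oracle of~\cite{MFWB}, at finite precision. Item (c) is what a diffusion model provides, and we include it only to strengthen the lower bound. The case $h=0$ gives values and gradients of $g$.

\subsection{Proximal sampler with rejection}

Fix a tolerance $\eps\in(0,1)$ and a $W$-warm starting point $X_0$, where $W\ge e$. For a large universal constant $C_0$, set
\[
\ell_\eps=\Bigl\lceil C_0\log\frac{2\kappa d\log W}{\eps}\Bigr\rceil,\qquad
\frac1h=\begin{cases}16\ell_\eps\Gamma&\text{in regimes I, II},\\ 4L(d+\log W)&\text{in regime III},\end{cases}
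\qquad K=\Bigl\lceil\frac2{\lambda h}\log\frac{2\log W}{\eps^2}\Bigr\rceil.
\]
Let $\pi_y(x)\propto\pi(x)\gamma_h(x-y)$. The following subroutine draws approximately from a law proportional to $e^{-R}Q$.

\medskip\noindent
\textbf{Subroutine} $\textsc{Reject}(Q,R)$. Draw $V_0\sim Q$. For $j=1,\dots,110\ell_\eps$, draw $V_j\sim Q$ and return it with probability $\min\{1,e^{R(V_0)-R(V_j)-2}\}$. If all trials fail, return $V_0$.

\medskip\noindent
\textbf{Algorithm 1.} For $k=0,\dots,K-1$, draw $Y_k\sim\mathcal N(X_k,hI)$. With $y=Y_k$, generate $X_{k+1}$ as follows. Output $X_K$.
\begin{enumerate}
\item[I.] Run $\textsc{Reject}$ with $Q\propto e^{-f}\gamma_h(\cdot-y)$ and $R=g$.
\item[II.] Starting at $y$, apply the map $x\mapsto y-h\nabla f(x)$ a total of $\ell_\eps$ times, and call the result $\bar x$. Let $u=y-h\nabla f(\bar x)$. Run $\textsc{Reject}$ with $Q=Q_{h,u}$ and $R(x)=f(x)-\langle\nabla f(\bar x),x\rangle$.
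\item[III.] Let $1/h'=1/h-L$. Draw from $Q=Q_{h',\,y-h'\nabla f(y)}$ until acceptance, accepting $x$ with probability $e^{-R(x)}$, where $R(x)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle+\frac L2\norm{x-y}^2$.
\end{enumerate}
In each case $\pi_y\propto e^{-R}Q$. In regime I, the law $Q$ is smooth and well conditioned and depends only on $f$, so sampling from it takes no oracle calls.

\section{Main results}

We state the two theorems in Section~\ref{sec:statement}, discuss special cases in Section~\ref{sec:examples}, and outline the proofs in Section~\ref{sec:overview}.

\subsection{Statement of the main results}\label{sec:statement}

Throughout, $0<\lambda\le L\le M^2\le\infty$ and $L<\infty$.

\begin{assumption}[Log-Sobolev inequality]
The density $\pi$ in~\eqref{eq:target} satisfies LSI$(\lambda)$.
\end{assumption}
\begin{assumption}[Smoothness]
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}
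\begin{assumption}[Lipschitz regularizer]
The function $g$ is $M$-Lipschitz. When $M=\infty$, it is any measurable function with values in $\R\cup\{+\infty\}$.
\end{assumption}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions 1--3 and for $\delta\le e^{-2\ell_\eps}$, the output of Algorithm~1 is within TV distance $\eps$ of $\pi$. The expected number of oracle calls is at most
\[
C\,\frac\Gamma\lambda\,\ell_\eps^3\quad\text{in regimes I and II},\qquad
C\kappa(d+\log W)\,\ell_\eps\quad\text{in regime III}.
\]
In regimes II and III, only the samples \emph{(a)} are used, and the number of evaluations of $f$ and $\nabla f$ obeys the same bound.
\end{theorem}

The lower bound has one more parameter, a bound $H$ on the Hessian of $g$. Taking $H=\infty$ removes it.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c_*,C_*>0$ with the following property. Let $H\in[L,\infty]$, $\delta\in(0,1/e]$ and $\ell_\delta=\log(\kappa d/\delta)$, and suppose that $\min\{d,\kappa\}\ge C_*\ell_\delta$. Then there are a coordinate-separable, $\lambda$-strongly convex function $f$, a law $\pi_{\rm init}$, and a family $\mathcal G$ of regularizers with $\delta$-accurate oracles, such that:
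\begin{enumerate}
\item[(i)] For every $g\in\mathcal G$, Assumptions 1--3 hold, $\norm{\nabla^2g}\le H$, and $\pi_{\rm init}$ is $2$-warm.
\item[(ii)] Suppose that a randomized adaptive algorithm, which may know $f$, $\pi_{\rm init}$ and $\mathcal G$, has TV error at most $1/3$ for every $g\in\mathcal G$. Then for some $g\in\mathcal G$ its expected number of oracle calls is at least
\[
\Bigl\lfloor\frac{c_*\min\{\Gamma,H\}}{\lambda\,\ell_\delta^4}\Bigr\rfloor.
\]
\end{enumerate}
\end{theorem}

Take $\eps=1/3$, $W\le e^d$ and $\delta=(\kappa d)^{-C}$. When $\min\{d,\kappa\}\ge C\log(\kappa d)$, the two theorems show that the optimal number of calls is $\Gamma/\lambda$ up to powers of $\log(\kappa d)$. Since samples are always exact, Theorem~\ref{thm:lower} covers the exact restricted Gaussian oracle of~\cite{LST,LC}.

\subsection{Examples}\label{sec:examples}

\paragraph{Regularizers with $M^2\asymp Ld$.}
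This is the scaling of the $\ell_1$ penalty, and the one emphasized in~\cite{MFWB}. The complexity is $\widetilde\Theta(\kappa d^{2/3})$. The upper bound depends on the initialization only through $\log\log W$.

\paragraph{Arbitrary priors.}
For $M=\infty$ the complexity is $\widetilde\Theta(\kappa d)$. Thus a general plug-and-play sampler needs nearly $\kappa d$ calls to the denoiser or the score in the worst case, even for posteriors that satisfy a log-Sobolev inequality. Convex regularizers need only $\widetilde O(\kappa\sqrt d)$ calls~\cite{LC}.

\paragraph{Smooth regularizers.}
Suppose that $\norm{\nabla^2g}\le H$ with $L\le H\le Ld$. One can ignore the composite structure and use $(H/\lambda)(\kappa d)^{o(1)}$ exact gradients of $f+g$, starting from a stationary point~\cite{Guo}. By Theorem~\ref{thm:lower}, the oracle of Definition~\ref{def:oracle} improves on this count by at most a subpolynomial factor.

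\paragraph{Quadratic $f$.}
The dimension dependence is not caused by $g$ alone. If $f$ is quadratic, a standard device is to run the proximal sampler with noise covariance $(2LI-\nabla^2f)^{-1}\succeq I/(3L)$. Each step is then a single oracle call, and $\widetilde O(\kappa)$ calls suffice for every $g$.

\subsection{Proof overview}\label{sec:overview}

The step size of Algorithm~1 is limited by the fluctuations of $R$ under $Q_{h,u}$. For non-convex $g$ and $h\gg M^{-2}$, this law need not have good concentration. It can, however, be coupled with a Gaussian at distance at most $hM$. Under the Gaussian, $R$ fluctuates by about $Lh\sqrt d$ and has a gradient of size $L\sqrt{hd}$. The coupling therefore adds about $LMh^{3/2}\sqrt d$, which explains regime II.

For the lower bound, write $x=(v,z)\in\R^{d-2}\times\R^2$. Half of the mass of $\pi$ lies in a well of radius $\sigma$ at a hidden location in the $z$-plane. Local queries need about $\sigma^{-2}$ attempts to find it. To defeat non-local queries, we give each coordinate $v_i$ a ripple $e^{t\sin(v_i/\sigma)}$ with a common latent amplitude $t\in[0,\tau]$, and we open the well only when $t\le\tau/2$. The prior $e^{-g}$ strongly favors large $t$. A term $\theta\sum_i\sin(v_i/\sigma)$ in $f$ cancels this preference exactly. We prove two facts.
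\begin{itemize}
\item[] \textbf{Fact 1:} For $h\gg\sigma^2$ and \emph{every} center $u$, the weight of the well under $Q_{h,u}$ is suppressed by a factor $e^{-\Omega(d\theta\tau)}$.
\item[] \textbf{Fact 2:} Neither the well nor the latent amplitude worsens the log-Sobolev constant by more than a logarithmic factor.
\end{itemize}
Fact 1 holds because a wide Gaussian cannot correlate with the ripples. Fact 2 holds because a small planar disc has capacity of order $1/\log(1/\sigma)$, and because changing $t$ moves each coordinate by only $O(\tau\sigma)$.

Smoothness of $f$ requires $\theta\lesssim L\sigma^2$. The Lipschitz bound requires $\tau\sqrt d/\sigma\lesssim M$ and $1/\sigma\lesssim M$, and we need $\tau\lesssim1$. These constraints allow $d\theta\tau\gtrsim1$ exactly when $\sigma^{-2}\lesssim\Gamma$.

\section{Proofs}

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} derives Theorem~\ref{thm:lower} from three lemmas, which are proved in Sections~\ref{sec:hide}--\ref{sec:reg}. Some one-dimensional estimates are deferred to Appendix~\ref{app:oned}.

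\subsection{Some known results}

We use the following standard facts~\cite{BGL}. An $\alpha$-strongly log-concave law on a convex set satisfies LSI$(\alpha)$. The uniform law on an interval of length $\tau$ satisfies LSI$(\tau^{-2})$. The inequality tensorizes, and a perturbation of the log-density with oscillation $s$ changes its constant by a factor of at most $e^s$. If $\mu$ satisfies LSI$(\alpha)$, then
\begin{equation}\label{eq:standard}
\Var_\mu F\le\frac{\E_\mu\norm{\nabla F}^2}\alpha,\qquad
\E_\mu e^{F-\E_\mu F}\le e^{\operatorname{Lip}(F)^2/(2\alpha)},\qquad
\mathsf W_2^2(\nu,\mu)\le\frac2\alpha\KL(\nu\|\mu),
\end{equation}
where $\mathsf W_2$ is the Wasserstein distance. For the uniform law on $\{0,1\}$, we have $\Ent(F^2)\le\frac12(F(0)-F(1))^2$. For a standard Gaussian vector $\xi$, the Maurey--Pisier inequality~\cite{Pisier} gives
\begin{equation}\label{eq:MP}
\E e^{F(\xi)-\E F(\xi)}\le\E\exp\bigl(\tfrac54\norm{\nabla F(\xi)}^2\bigr).
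\end{equation}

\begin{proposition}[{\cite[proof of Theorem 3]{CCSW}}]\label{prop:contract}
If $\pi$ satisfies LSI$(\lambda)$, then
$\KL(\mu*\gamma_h\|\pi*\gamma_h)\le\KL(\mu\|\pi)/(1+\lambda h)$.
\end{proposition}

This statement needs no smoothness of $\pi$, since its proof involves only the densities $\pi*\gamma_t$ for $t>0$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Write $\ell=\ell_\eps$. We use two auxiliary lemmas, proved at the end of this subsection.

\begin{lemma}\label{lem:reject}
Suppose that $\E_Qe^{2\ell|R-\bar R|}\le De^{\ell}$ for some $\bar R\in\R$ and $D\ge1$. Then the output of $\textsc{Reject}(Q,R)$ is within TV distance $CDe^{-\ell}$ of the law proportional to $e^{-R}Q$.
\end{lemma}

\begin{lemma}\label{lem:couple}
If $g$ is $M$-Lipschitz, then $X\sim Q_{h,u}$ and $G\sim\mathcal N(u,hI)$ can be coupled so that $\norm{X-G}\le hM$ almost surely.
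\end{lemma}

Lemma~\ref{lem:couple} is known~\cite{KMP}. An antithetic version of the same coupling appears in~\cite{MFWB}.

Call the chain \emph{ideal} if $X_{k+1}$ is drawn exactly from $\pi_{Y_k}$. The ideal chain preserves $\pi$, so all its iterates are $W$-warm. By Proposition~\ref{prop:contract} and data processing, its KL divergence from $\pi$ after $K$ steps is at most $(1+\lambda h)^{-K}\log W\le\eps^2/2$. Its TV error is therefore at most $\eps/2$.

\paragraph{Regime III.}
Since $e^{-g}\propto e^f\pi$ and $h'<1/L$, the proposal is well defined. Smoothness gives $0\le R(x)\le L\norm{x-y}^2$, so the rejection step is exact. Its expected number of trials is $T(y)=1/\E_Qe^{-R}=\E_{\pi_y}e^R$. Let $p=d+\log W$, so that $pLh=1/4$. If $y\sim\pi*\gamma_h$ and $x\sim\pi_y$, then $x-y\sim\mathcal N(0,hI)$. Jensen's inequality gives
\[
\E_{\pi*\gamma_h}T^p\le\E e^{pLh\norm\xi^2}=2^{d/2}.
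\]
The law of $Y_k$ is at most $W\,\pi*\gamma_h$, and hence $\E T(Y_k)\le(W2^{d/2})^{1/p}\le e$. The expected number of calls is at most $eK$.

\paragraph{Regime I.}
The law $Q$ is $1/(2h)$-strongly log-concave. By~\eqref{eq:standard},
\[
\E_Qe^{2\ell|g-\E_Qg|}\le2e^{4\ell^2hM^2}=2e^{\ell/4},
\]
so Lemma~\ref{lem:reject} applies with $D=2$. Errors in the values of $g$ change each acceptance probability by at most $2\delta$. This adds at most $220\ell\delta\le Ce^{-\ell}$ to the error of a step.

\paragraph{Regime II.}
Here $\Gamma^3=L^2M^2d$ and $L\sqrt d\le\Gamma\le Ld$. Each of the quantities
\[
Lh\sqrt d,\qquad LMh^{3/2}\sqrt d=(h\Gamma)^{3/2},\qquad LM^2h^2=(h\Gamma)^2\,\Gamma/(Ld)
\]
is therefore at most $h\Gamma=1/(16\ell)$.

Suppose first that $\norm{u-\bar x}\le\sqrt{hd}$. Take $X$ and $G=u+\sqrt h\,\xi$ from Lemma~\ref{lem:couple}, and put $\omega=1+\norm\xi/\sqrt d$. Then $\norm{G-\bar x}\le\omega\sqrt{hd}$. Since $\norm{\nabla R(x)}\le L\norm{x-\bar x}$, we get
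\[
|R(X)-R(G)|\le hM\cdot L\bigl(\omega\sqrt{hd}+hM\bigr)\le\frac\omega{8\ell},\qquad
\norm{\nabla_\xi R(u+\sqrt h\,\xi)}\le\frac\omega{16\ell}.
\]
Let $\bar R=\E R(G)$. Inequality~\eqref{eq:MP} gives $\E e^{\pm4\ell(R(G)-\bar R)}\le\E e^{\omega^2/12}\le C$. By Cauchy--Schwarz,
\[
\E e^{2\ell|R(X)-\bar R|}\le\bigl(\E e^{\omega/2}\bigr)^{1/2}\bigl(\E e^{4\ell|R(G)-\bar R|}\bigr)^{1/2}\le C,
\]
and Lemma~\ref{lem:reject} applies.

It remains to check the condition on $u-\bar x$ along the ideal chain. The fixed-point map contracts by a factor $Lh\le1/16$, so $\norm{u-\bar x}\le16^{-\ell}h\norm{\nabla f(y)}$. Integration by parts gives $\norm{\E_\pi\nabla f}=\norm{\E_\pi\nabla g}\le M$. The first and third inequalities in~\eqref{eq:standard} then yield
\[
\E\norm{\nabla f(Y_k)}\le M+L\sqrt{d/\lambda}+L\sqrt{2\log W/\lambda}+L\sqrt{hd}
\le5\sqrt{\kappa d\log W}\,\sqrt{d/h}.
\]
By Markov's inequality and the choice of $\ell$, the condition fails with probability at most $Ce^{-\ell}$.

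\paragraph{Accumulation of errors.}
In regimes I and II, we couple Algorithm~1 with the ideal chain one step at a time. They separate with probability at most $CKe^{-\ell}$. Since $K\le C\Gamma\ell^2/\lambda\le C\kappa d\ell^2$, this is at most $\eps/2$ when $C_0$ is large. Each step uses $O(\ell)$ oracle calls, and in regime II also $O(\ell)$ evaluations of $f$ and $\nabla f$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:reject}]
We may assume that $\bar R=0$ and $De^{-\ell}\le1/2$. The hypothesis gives
\[
Q(|R|>1)\le De^{-\ell},\qquad \E_Q[e^{-R};R<-1]\le eDe^{-\ell},\qquad \E_Qe^{-R}\ge1/(2e).
\]
Condition on a value of $V_0$ with $|R(V_0)|\le1$. Each trial succeeds with probability at least $e^{-4}/2$, so all trials fail with probability at most $e^{-\ell}$. An accepted point has law proportional to $\min\{e^{-R},e^{2-R(V_0)}\}Q$. This weight is at most $e^{-R}$, with equality on $\{R\ge-1\}$. The TV error of an accepted point is therefore at most $\E_Q[e^{-R};R<-1]/\E_Qe^{-R}\le2e^2De^{-\ell}$.
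\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Suppose first that $g$ is smooth. Drive the two stationary diffusions
\[
dX_t=-\Bigl(\frac{X_t-u}h+\nabla g(X_t)\Bigr)dt+\sqrt2\,dB_t,\qquad
dG_t=-\frac{G_t-u}h\,dt+\sqrt2\,dB_t
\]
by the same Brownian motion. Their difference solves an ordinary differential equation, which gives $\norm{X_t-G_t}\le e^{-t/h}\norm{X_0-G_0}+hM$. Any weak limit point of the joint laws as $t\to\infty$ is the required coupling. A general $g$ is a uniform limit of smooth $M$-Lipschitz functions, and we take a second weak limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsubsection{Choice of parameters}

Write $\ell=\ell_\delta$, $\Gamma_0=\min\{\Gamma,H\}$ and $N_*=c_*\Gamma_0/(\lambda\ell^4)$. We may assume that $N_*\ge1$. We use three universal constants $C_1,C_2,C_3\ge16$, which are fixed in the proofs of Lemmas~\ref{lem:hide}, \ref{lem:lsi} and~\ref{lem:reg}, respectively. The generic constant $C$ does not depend on them. The constants $C_*$ and $c_*$ are chosen last.

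Let $n=d-2$ and $A=C_1\ell$. Rescaling $x$ multiplies $\lambda,L,M^2,H$ by a common factor and preserves the oracle model. We may therefore assume that $\lambda=1/(C_2A)$. For large $C_*$, we then have $L=\kappa\lambda\ge2$, $n\ge d/2$ and $\ell\ge8$. Define
\[
\sigma^2=\frac{C_3A}{\Gamma_0},\qquad
\theta=\min\Bigl\{\frac{L\sigma^2}4,\sqrt{\frac An}\Bigr\},\qquad
\tau=\frac A{n\theta}=\max\Bigl\{\frac{4A}{nL\sigma^2},\sqrt{\frac An}\Bigr\}.
\]
These parameters satisfy
\begin{equation}\label{eq:params}
e^{-\ell}\le\sigma^2\le\ell^{-2},\qquad
e^{-\ell}\le\theta\le\tau\le\frac12,\qquad
n\tau^2\sigma^2\le A,\qquad
\frac{\sqrt\ell}\sigma\le\frac{\tau\sqrt n}\sigma\le\frac M{\sqrt{C_3}}.
\end{equation}
We check the four relations in order.
\begin{itemize}
\item We have $\sigma^2=C_1^2C_2C_3\ell^2\lambda/\Gamma_0$ and $\ell^4/c_*\le\Gamma_0/\lambda\le e^\ell$. This gives the first relation for small $c_*$.
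\item Since $\Gamma_0\le Ld$, we have $4A/(nL\sigma^2)\le8/C_3\le1/2$. Also $\theta\le\sqrt{A/n}\le\sqrt{2C_1/C_*}$, which can be made smaller than any given constant. Finally, $\theta=A/(n\tau)\ge1/d$.
\item We have $n\tau^2\sigma^2=A\max\{16\Gamma_0/(C_3nL^2),\sigma^2\}\le A$.
\item The ratio $\tau\sqrt n/\sigma$ is the larger of $\sqrt A/\sigma=\sqrt{\Gamma_0/C_3}$ and $4\Gamma_0^{3/2}/(C_3^{3/2}L\sqrt{An})$. Both are at most $M/\sqrt{C_3}$, because $\Gamma_0\le M^2$ and $\Gamma_0^{3/2}\le LM\sqrt d$.
\end{itemize}

\subsubsection{The hard family}

Write $x=(v,z)\in\R^n\times\R^2$. Let $a=1+\theta/\sigma^2$ and $\Phi(v)=\sum_{i=1}^n\sin(v_i/\sigma)$, and set
\[
f(v,z)=\frac a2\norm v^2+\theta\,\Phi(v)+\frac12\norm z^2.
\]
Then $I\preceq\nabla^2f\preceq(1+2\theta/\sigma^2)I\preceq LI$. For $t\in[0,\tau]$, define a probability density on $\R$ by
\[
\nu_t(s)=e^{t\sin(s/\sigma)-\Lambda(t)}\gamma_{1/a}(s),
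\]
where $\Lambda(t)$ is the normalizing constant. Let $I_0=[0,\tau]$ and $I_1=[0,\tau/2]$, and put
\[
\Omega_t(v)=e^{(t+\theta)\Phi(v)-n\Lambda(t)},\qquad
w_j(v)=\frac1{|I_j|}\int_{I_j}\Omega_t(v)\,dt\quad(j=0,1).
\]
Note that $w_1\le2w_0$. For $m$ in the unit disc of $\R^2$, let
\[
b_m(z)=\frac{\alpha_m}{\sigma^2}\exp\Bigl(-\frac{\norm{z-m}^2}{2\sigma^2}\Bigr),\qquad
\alpha_m=(1+\sigma^2)\exp\Bigl(\frac{\norm m^2}{2(1+\sigma^2)}\Bigr)\in[1,4].
\]
With this normalization, $q_m:=b_m\gamma_1$ is the density of $\mathcal N\bigl(\frac m{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}I\bigr)$. The family $\mathcal G$ consists of
\[
g_\nul(v,z)=-\log w_0(v)\qquad\text{and}\qquad
g_m(v,z)=-\log\bigl(w_0(v)+w_1(v)b_m(z)\bigr),\quad\norm m\le1.
\]

Up to a factor independent of $t$, the product $e^{-f}\Omega_t$ equals $\nu_t^{\otimes n}\otimes\gamma_1$. The targets are therefore mixtures. To describe them, define two laws for the pair $(t,z)$:
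\[
P_0=\operatorname{Unif}(I_0)\otimes\gamma_1,\qquad P_1=\operatorname{Unif}(I_1)\otimes q_m.
\]
To sample the target $\pi^m$ of $g_m$, draw $(t,z)\sim\frac12(P_0+P_1)$ and then $v\sim\nu_t^{\otimes n}$. For the target $\pi^\nul$ of $g_\nul$, use $P_0$ alone. In particular, $\pi_{\rm init}:=\pi^\nul$ is $2$-warm for all targets.

Put $h_0=4\ell\sigma^2$ and $r^2=120\ell^2\sigma^2$. We say that a call $(h,u)$, with $u=(u_v,u_z)$, \emph{exposes} $m$ if $h<h_0$ and $\norm{u_z-m}\le r$. The first two lemmas below are Facts 1 and 2.

\begin{lemma}\label{lem:hide}
Suppose that $(h,u)$ does not expose $m$. Then replacing $g_\nul$ by $g_m$ changes each of $Q_{h,u}$ (in TV distance), $\log Z_h(u)$ and $\nabla\log Z_h(u)$ by at most $e^{-3\ell}$.
\end{lemma}

\begin{lemma}\label{lem:lsi}
The laws $\pi^\nul$ and $\pi^m$ satisfy LSI$(\lambda)$.
\end{lemma}

\begin{lemma}\label{lem:reg}
Every $g\in\mathcal G$ satisfies $\norm{\nabla g}\le M$ and $\norm{\nabla^2g}\le\Gamma_0$.
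\end{lemma}

\subsubsection{Completing the proof}

Lemmas~\ref{lem:lsi} and~\ref{lem:reg} give part (i). Equip $g_\nul$ with the exact oracle. The oracle for $g_m$ always returns exact samples. For items (b) and (c), it returns the values belonging to $g_\nul$ if the call does not expose $m$, and the true values otherwise. Since $1/\kappa\le\lambda\le1$, we have $e^{-3\ell}\le\delta\sqrt\lambda\le\delta$. By Lemma~\ref{lem:hide}, this oracle is $\delta$-accurate.

Suppose that an algorithm makes $N<N_*$ calls in expectation on $g_\nul$, and call this execution the null run. Couple it with the run on $g_m$ by sharing the internal randomness and coupling the returned samples maximally. As long as the runs agree, a call that does not expose $m$ separates them with probability at most $e^{-3\ell}$.

Let $E_m=\{(v,z):\norm{z-m}\le r\}$, and draw $m$ uniformly from the unit disc. The null run does not depend on $m$. Each of its calls exposes $m$ with probability at most $r^2$, and its output lies in $E_m$ with probability at most $r^2$. Hence, for some $m$, the output on $g_m$ lies in $E_m$ with probability at most
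\[
(N+1)r^2+Ne^{-3\ell}\le2N_*r^2+e^{-2\ell}=240\,C_1^2C_2C_3\,c_*+e^{-2\ell}\le0.1,
\]
provided that $c_*$ is small. On the other hand, $\E_{q_m}\norm{z-m}^2\le3\sigma^2$, and so
\[
\pi^m(E_m)\ge\tfrac12(1-3\sigma^2/r^2)\ge0.48.
\]
The TV error on $g_m$ thus exceeds $1/3$, which proves part (ii). \qed

\subsection{Analysis of the oracle}\label{sec:hide}

For $s\in\R$ and a scalar standard Gaussian $\xi$, let
\[
\Lambda_{s,h}(t)=\log\E\exp\bigl(t\sin((s+\sqrt h\,\xi)/\sigma)\bigr),
\]
so that $\Lambda=\Lambda_{0,1/a}$. The next lemma is proved in Appendix~\ref{app:oned}.

\begin{lemma}\label{lem:oned}
There is a universal constant $c_0>0$ such that the following hold for $t\in[0,\tau]$.
\begin{enumerate}
\item[(a)] $\Lambda''(t)\ge c_0$.
\item[(b)] $\Lambda_{s,h}'(t+\theta)-\Lambda'(t)\ge c_0\theta/2$ for all $s\in\R$ and $h\ge h_0$.
\item[(c)] There is a function $\beta_t$ with $|\beta_t|\le C\sigma$ and $\partial_t\nu_t=-(\beta_t\nu_t)'$.
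\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Define
\[
\chi=\frac{(w_1*\gamma_h)(u_v)}{(w_0*\gamma_h)(u_v)}\le2,\qquad \varrho(u)=\chi\cdot(b_m*\gamma_h)(u_z),
\]
where convolution with $\gamma_0$ is the identity. Passing from $g_\nul$ to $g_m$ multiplies $Z_h(u)$ by $1+\varrho$. It also adds to $Q_{h,u}$ a mixture component of weight $\varrho/(1+\varrho)$. It therefore suffices to show that $\varrho+\norm{\nabla\varrho}\le e^{-3\ell}$.

Let $\Delta=\norm{u_z-m}/\sqrt{\sigma^2+h}$. Then $(b_m*\gamma_h)(u_z)=\alpha_m(\sigma^2+h)^{-1}e^{-\Delta^2/2}$. We have $\norm{\nabla\log\Omega_t}\le\sqrt d/\sigma$, and this bound is preserved by averaging and by convolution. Consequently,
\begin{equation}\label{eq:rho}
\varrho+\norm{\nabla\varrho}
\le\frac{4\chi}{\sigma^2}e^{-\Delta^2/2}\Bigl(1+\frac{2\sqrt d+\Delta}\sigma\Bigr)
\le\frac{16\sqrt d}{\sigma^3}\,\chi\,e^{-\Delta^2/4}
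\le\frac{e^{3\ell}}2\,\chi\,e^{-\Delta^2/4}.
\end{equation}
If $h<h_0$, then $\Delta^2\ge r^2/(5\ell\sigma^2)=24\ell$, and the claim follows.

Now let $h\ge h_0$. The function $\Omega_t$ is a product over coordinates, so Lemma~\ref{lem:oned}(b) gives
\[
\partial_t\log(\Omega_t*\gamma_h)(u_v)=\sum_{i=1}^n\bigl(\Lambda'_{u_i,h}(t+\theta)-\Lambda'(t)\bigr)\ge\frac{c_0n\theta}2.
\]
Since $n\theta\tau=A$, it follows that $\Omega_t*\gamma_h\le e^{-c_0A/4}\,\Omega_{t+\tau/2}*\gamma_h$ for $t\in I_1$. Integrating over $I_1$ gives $\chi\le2e^{-c_0A/4}$. For $C_1\ge24/c_0$ this is at most $2e^{-6\ell}$, and~\eqref{eq:rho} completes the proof.
\end{proof}

\subsection{Log-Sobolev inequality for the hard family}\label{sec:lsi}

We first bound the cost of moving mass into a planar well.

\begin{lemma}\label{lem:capacity}
For smooth bounded $\psi:\R^2\to\R$, we have $(\E_{q_m}\psi-\E_{\gamma_1}\psi)^2\le6\ell\,\E_{\gamma_1}\norm{\nabla\psi}^2$.
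\end{lemma}

\begin{proof}
Expand $\psi=\sum_k\psi_k\mathsf H_k$ in the orthonormal Hermite basis of $L^2(\gamma_1)$, so that $\E_{\gamma_1}\norm{\nabla\psi}^2=\sum_k|k|\psi_k^2$. Let $\rho=(1+\sigma^2)^{-1/2}$. Then $q_m=\mathcal N(\rho^2m,(1-\rho^2)I)$, and hence $\E_{q_m}\mathsf H_k=\rho^{|k|}\mathsf H_k(\rho m)$. For $0\le s<1$, Mehler's formula in dimension two gives
\[
\sum_{k\ne0}s^{|k|}\mathsf H_k(\rho m)^2=\frac{\exp\bigl(s\norm{\rho m}^2/(1+s)\bigr)}{1-s^2}-1\le\frac{3s}{1-s}.
\]
Divide by $s$ and integrate over $[0,\rho^2]$ to obtain
\[
\sum_{k\ne0}\frac{(\E_{q_m}\mathsf H_k)^2}{|k|}\le3\log(1+\sigma^{-2})\le6\ell.
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lsi}]
We decompose the entropy as is usual for mixtures~\cite{CM} and two-scale systems~\cite{GOVW}. It suffices to consider smooth test functions $F$ that have bounded derivatives and are bounded above and away from zero. Let $P=\frac12(P_0+P_1)$ and $\psi(t,z)=(\E_{v\sim\nu_t^{\otimes n}}F(v,z)^2)^{1/2}$. Then
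\begin{equation}\label{eq:decomp}
\Ent_{\pi^m}(F^2)=\E_P\Ent_{\nu_t^{\otimes n}}\bigl(F(\cdot,z)^2\bigr)+\Ent_P(\psi^2).
\end{equation}
Since $a\ge1$ and $t\le1/2$, each $\nu_t$ satisfies LSI$(1/e)$. By tensorization, the first term is at most $2e\,\E_{\pi^m}\norm{\nabla_vF}^2$.

For the second term, let $\mathcal E_j=\E_{P_j}[\tau^2(\partial_t\psi)^2+\norm{\nabla_z\psi}^2]$. Each $P_j$ is the product of a uniform law and a Gaussian with covariance at most $I$. Hence both $\Ent_{P_j}(\psi^2)$ and $\Var_{P_j}\psi$ are at most $2\mathcal E_j$. With $s_j^2=\E_{P_j}\psi^2$, the two-point inequality gives
\[
\Ent_P(\psi^2)\le\mathcal E_0+\mathcal E_1+\tfrac12(s_0-s_1)^2.
\]
The number $s_j$ is the length of the vector $(\E_{P_j}\psi,\sqrt{\Var_{P_j}\psi})$, so
\[
(s_0-s_1)^2\le(\E_{P_0}\psi-\E_{P_1}\psi)^2+\Var_{P_0}\psi+\Var_{P_1}\psi.
\]
To compare the means, introduce $P'=\operatorname{Unif}(I_1)\otimes\gamma_1$, which satisfies $P'\le2P_0$. Then $(\E_{P'}\psi-\E_{P_0}\psi)^2\le2\Var_{P_0}\psi$. Applying Lemma~\ref{lem:capacity} for each $t$ gives $(\E_{P_1}\psi-\E_{P'}\psi)^2\le12\ell\,\E_{P_0}\norm{\nabla_z\psi}^2$. Altogether,
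\begin{equation}\label{eq:latent}
\Ent_P(\psi^2)\le C\,\E_P\bigl[\tau^2(\partial_t\psi)^2+\ell\norm{\nabla_z\psi}^2\bigr].
\end{equation}

We now bound the derivatives of $\psi$. Lemma~\ref{lem:oned}(c) and integration by parts in each coordinate give
\[
\psi\,\partial_t\psi=\E_{\nu_t^{\otimes n}}\Bigl[F\sum_{i=1}^n\beta_t(v_i)\,\partial_{v_i}F\Bigr].
\]
Similarly, $\psi\nabla_z\psi=\E_{\nu_t^{\otimes n}}[F\nabla_zF]$. By Cauchy--Schwarz,
\[
(\partial_t\psi)^2\le Cn\sigma^2\,\E_{\nu_t^{\otimes n}}\norm{\nabla_vF}^2,\qquad
\norm{\nabla_z\psi}^2\le\E_{\nu_t^{\otimes n}}\norm{\nabla_zF}^2.
\]
Substitute these bounds into~\eqref{eq:latent} and~\eqref{eq:decomp}, and use $n\tau^2\sigma^2\le A$. This gives $\Ent_{\pi^m}(F^2)\le CA\,\E_{\pi^m}\norm{\nabla F}^2$, which is LSI$(\lambda)$ once $C_2\ge C$. For $\pi^\nul$ we take $P=P_0$, for which~\eqref{eq:latent} is immediate.
\end{proof}

\subsection{Regularity of the hard family}\label{sec:reg}

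\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix $v$, and let $p_j$ be the law on $I_j$ with density proportional to $t\mapsto\Omega_t(v)$. By Lemma~\ref{lem:oned}(a), it is $c_0n$-strongly log-concave. Differentiation gives
\[
\nabla\log w_j=\E_{p_j}[t+\theta]\,\nabla\Phi,\qquad
\nabla^2\log w_j=\E_{p_j}[t+\theta]\,\nabla^2\Phi+\Var_{p_j}(t)\,\nabla\Phi\nabla\Phi^\top.
\]
We have $\norm{\nabla\Phi}^2\le n/\sigma^2$, $\norm{\nabla^2\Phi}\le\sigma^{-2}$ and $\Var_{p_j}(t)\le1/(c_0n)$. Therefore
\begin{equation}\label{eq:wreg}
\norm{\nabla\log w_j}\le2\tau\sqrt n/\sigma,\qquad\norm{\nabla^2\log w_j}\le C/\sigma^2.
\end{equation}

Let $J(v)=\log(2w_0/w_1)$. Since $p_1$ is $p_0$ conditioned on $I_1$, we have $J=\KL(p_1\|p_0)$. The transport inequality in~\eqref{eq:standard} gives $(\E_{p_1}t-\E_{p_0}t)^2\le2J/(c_0n)$, and so $\norm{\nabla J}^2\le CJ/\sigma^2$. Now write
\[
g_m=g_\nul-\log(1+e^{B-S}),\qquad S=J(v)+\frac{\norm{z-m}^2}{2\sigma^2},\qquad B=\log\frac{2\alpha_m}{\sigma^2}\in[0,2\ell].
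\]
Then $S\ge0$, $\norm{\nabla S}^2\le CS/\sigma^2$ and $\norm{\nabla^2S}\le C/\sigma^2$. The function $\eta=(1+e^{S-B})^{-1}$ takes values in $(0,1)$ and satisfies $\eta S\le B+1$. The gradient of $g_m-g_\nul$ is $\eta\nabla S$, which has norm at most $C\sqrt\ell/\sigma$. Its Hessian is $\eta\nabla^2S-\eta(1-\eta)\nabla S\nabla S^\top$, which has norm at most $C\ell/\sigma^2$.

Combining these bounds with~\eqref{eq:wreg} and~\eqref{eq:params}, every $g\in\mathcal G$ satisfies $\norm{\nabla g}\le CM/\sqrt{C_3}$ and $\norm{\nabla^2g}\le C\Gamma_0/C_3$. It remains to choose $C_3$ large.
\end{proof}

\section{Conclusion}

Under a log-Sobolev inequality, composite sampling with an $M$-Lipschitz regularizer takes $\widetilde\Theta(\lambda^{-1}\min\{M^2,(LM\sqrt d)^{2/3},Ld\})$ proximal sampling calls. As in optimization, the oracle gives a bound that is uniform over all regularizers. Unlike in optimization, that bound must grow linearly with the dimension, because a smooth likelihood can give large weight to a part of the prior that is invisible at coarse scales.

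The lower bound has three limitations. Its regularizers are not convex, so it does not decide whether the rate of~\cite{LC} is optimal for convex $g$. It allows small errors in the partition function and the score, so it does not cover algorithms that exploit infinitely many digits of these quantities. It also requires $d$ and $\kappa$ to be at least logarithmically large.

\appendix

\section{One-dimensional estimates}\label{app:oned}

\begin{proof}[Proof of Lemma~\ref{lem:oned}]
Let $\zeta_h=e^{-h/(2\sigma^2)}$. Viewed as an angle, $(s+\sqrt h\,\xi)/\sigma$ has density
\[
\phi\mapsto1+2\sum_{k\ge1}\zeta_h^{k^2}\cos\bigl(k(\phi-s/\sigma)\bigr)
\]
with respect to the uniform law on the circle. If $\zeta_h\le1/8$, this density differs from $1$ by at most $4\zeta_h\le1/2$. Let $\Lambda_*(t)=\log\E e^{t\sin\phi}$ for a uniform angle $\phi$. The first two derivatives of $\Lambda_{s,h}$ and of $\Lambda_*$ are the mean and variance of $\sin\phi$ under the corresponding tilted law. For $|t|\le1$, these tilted laws have density at least $e^{-2}/3$. With $c_0=e^{-2}/6$, we obtain
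\begin{equation}\label{eq:circle}
\min\{\Lambda_{s,h}''(t),\Lambda_*''(t)\}\ge c_0,\qquad
|\Lambda_{s,h}'(t)-\Lambda_*'(t)|\le C\zeta_h\qquad(|t|\le1).
\end{equation}

Recall that $\theta$ may be taken smaller than any universal constant. For $h\ge h_0$, we have $\zeta_h\le e^{-2\ell}\le\theta^2$. Since $a\sigma^2=\sigma^2+\theta$, $\sigma^2\le\ell^{-2}$ and $\ell\ge8$, we also have
\[
\zeta_{1/a}\le\max\{e^{-\ell^2/4},e^{-1/(4\theta)}\}\le\theta^2.
\]
Thus~\eqref{eq:circle} applies in both cases, and it gives (a). It also gives (b), because
\[
\Lambda_{s,h}'(t+\theta)-\Lambda'(t)\ge\Lambda_*'(t+\theta)-\Lambda_*'(t)-C\theta^2\ge c_0\theta-C\theta^2\ge c_0\theta/2.
\]

For (c), set $\beta_t(s)=\nu_t(s)^{-1}\int_s^\infty\partial_t\nu_t$. Then $\partial_t\nu_t=-(\beta_t\nu_t)'$. We can write $\partial_t\nu_t=\Psi\gamma_{1/a}$, where
\[
\Psi(s)=\bigl(\sin(s/\sigma)-\Lambda'(t)\bigr)e^{t\sin(s/\sigma)-\Lambda(t)}
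\]
is periodic, is bounded by $C$, and satisfies $\int\Psi\gamma_{1/a}=0$. By the density estimate above, its mean $\bar\Psi$ over one period satisfies $|\bar\Psi|\le C\zeta_{1/a}\le C\sigma\sqrt a$. The last step uses $e^{-1/(2y^2)}\le y$ for $y>0$.

The function $\Psi-\bar\Psi$ has a primitive bounded by $C\sigma$, and $\gamma_{1/a}$ decreases on $[0,\infty)$. For $s\ge0$, integration by parts and the Gaussian tail bound give
\[
\Bigl|\int_s^\infty\Psi\gamma_{1/a}\Bigr|\le C\sigma\gamma_{1/a}(s)+C|\bar\Psi|a^{-1/2}\gamma_{1/a}(s)\le C\sigma\gamma_{1/a}(s).
\]
For $s<0$ the same bound holds, because the integral over $[s,\infty)$ is minus the integral over $(-\infty,s]$. Since $\nu_t\ge\gamma_{1/a}/e$, we conclude that $|\beta_t|\le C\sigma$.
\end{proof}

\end{document}
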